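# Barrier Methods That Jump Along the Central Path for Stochastic Optimization in Spin Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** For two-stage stochastic conic programs in spin factors with $r=r_1+Kr_2$ cones, Alzalg proved the iteration bound $O(\sqrt r\,L)$, where $L=\log_2(\mu^0/\epsilon)$. We improve the dependence on $L$, again assuming a nearly central start and exact solution of Newton systems. Our first algorithm takes $O(\sqrt r\,\min\{L,\ \mathfrak p\,(r_c+1)\log^3(\kappa+L)\})$ iterations. Here $r_c\le r$ counts the cones that do not reduce to half-lines, and $\mathfrak p$ counts the stretches on which the central path obeys a power law up to a chosen factor $\kappa\ge 8r$. For suitable $\kappa$, the number $\mathfrak p$ is at most the straight line complexity of the path, and it equals one under strict complementarity. Our second algorithm takes $O(r^{7/2}\log^3(r+L))$ iterations on every instance, but it selects its steps by an integer search whose cost is exponential in $r$. Neither bound depends on the underlying Hilbert spaces.

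**Keywords** Jordan-Hilbert algebras · Second-order cone programming · Stochastic programming · Interior-point methods · Straight line complexity

**Mathematics Subject Classification** 17C65 · 90C15 · 90C48 · 90C51 · 90C60

## 1 Introduction

A real Hilbert space $\mathcal H\neq\{0\}$ determines the spin factor $\mathbb R\times\mathcal H$, with inner product $x\bullet y=x_0y_0+\langle\bar x,\bar y\rangle_{\mathcal H}$ and cone $\{x:x_0\ge|\bar x|_{\mathcal H}\}$. We study the two-stage problem with $K$ scenarios

$$
\begin{array}{ll}
\min & c\bullet x+\sum_{k=1}^K d^{(k)}\bullet y^{(k)}\\
\text{s.t.} & \mathcal Ax=b,\quad x\in\mathcal G,\quad x\succeq0,\\
& \mathcal T^{(k)}x+\mathcal W^{(k)}y^{(k)}=h^{(k)},\quad y^{(k)}\in\hat{\mathcal G},\quad y^{(k)}\succeq0,\quad k=1,\dots,K.
\end{array}\tag{1}
$$

The variables $x$ and $y^{(k)}$ lie in products of $r_1$ and $r_2$ spin factors. The operators are bounded, and $\mathcal G,\hat{\mathcal G}$ are closed subspaces. Put $r=r_1+Kr_2$ and $L=\log_2(\mu^0/\epsilon)\ge1$.

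Alzalg [1] showed that the barrier parameter can be brought from $\mu^0$ to $\epsilon$ in $O(\sqrt r\,L)$ short-step iterations or $O(rL)$ long-step iterations. Each iteration involves infinite-dimensional systems, such as Riccati equations in control problems. We ask whether the number of these systems must grow in proportion to the number of digits. Under the starting hypothesis of [1], and in exact arithmetic, we prove three results.

- **An instance-wise bound** (Theorem 2). The factor $L$ can be replaced by $\min\{L,\mathfrak p(r_c+1)\log^3(\kappa+L)\}$, in the notation of the abstract.
- **Comparison with wide-neighborhood methods** (Corollary 1). Suppose some polygonal curve with $T$ segments traverses the wide neighborhood with parameter $\eta$. Given $\eta$, our method needs $O(T(r_c+1)\sqrt r\log^3(r/\eta+L))$ iterations. The same bound holds with $T=1$ if the problem has a strictly complementary solution with margin $\eta$. No nondegeneracy or error bound is assumed.
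- **A worst-case bound** (Theorem 3). Every instance can be solved in $O(r^{7/2}\log^3(r+L))$ iterations, if we allow $(r+L)^{O(r)}$ additional integer operations that do not involve the problem data.

These are improvements at high accuracy. For example, the last bound is below $\sqrt r\,L$ once $L\gg r^3\log^3r$. We do not improve the factor $\sqrt r$.

We outline the related work in order of time. Ye [2] obtained doubly logarithmic dependence on the accuracy for quadratic minimization over one ball. Vavasis and Ye [3] removed the dependence on the accuracy in linear programming, at the price of a condition number. Luo, Sturm and Zhang [4] proved asymptotic superlinear convergence for strictly complementary semidefinite programs in finite dimension. Faybusovich and Tsuchiya [5] carried primal-dual methods to infinite-dimensional Jordan algebras, with bounds linear in $L$. Monteiro and Tsuchiya [6] proved a condition-dependent, doubly logarithmic bound for a predictor-corrector method in linear programming.

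The closest work to Theorem 2 is that of Allamigeon, Dadush, Loho, Natura and Végh [7]. They introduced straight line complexity and matched it up to a polynomial factor for linear programs; see also [8]. Recent preprints give a Lee–Sidford barrier for semidefinite programming [9], a linear programming method with $O(\log(n/\epsilon))$ matrix inversions [10], and a strongly polynomial bound for linear programming [11]. We know of no earlier straight line complexity bound for second-order cones, even in finite dimension.

Our main tool is Theorem 1: a distant point of the central path can be computed quickly from rough estimates of just $2r$ numbers, its block traces. Several ingredients are borrowed:

- Lemma 1 follows Roos and Vial [12], and Lemma 2 uses the artificial variable of Kojima, Mizuno and Yoshise [13].
- The orthogonality argument in Lemma 6 is related to [4].
- The eigenvalue count in Lemma 7 and the polarization argument in Lemma 9 adapt ideas of [3,7].
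- The search in Theorem 3 is a one-sided version of the balanced-point method of Chen, Li and Yannakakis [14].

Sections 2 and 3 give the algebra and the formulation. Section 4 treats Newton steps, and Section 5 studies shifted central paths. The algorithms are in Section 6 and their complexity is in Section 7. Section 8 gives an example and Section 9 concludes. Two technical lemmas are proved in Appendix A.

## 2 Jordan-Hilbert algebraic structure

A spin factor has product $u\circ v=(u\bullet v,\ u_0\bar v+v_0\bar u)$ and identity $\mathbf e=(1,0)$. The eigenvalues of $u$ are $u_0\pm|\bar u|_{\mathcal H}$. Their sum is $\operatorname{tr}u$ and their product is $\det u$. The quadratic representation is $Q_pv=2p\circ(p\circ v)-p^2\circ v$. On products these operations act blockwise, and traces are added. We use

$$\langle u,v\rangle=\operatorname{tr}(u\circ v)=2u\bullet v,\qquad \|u\|^2=\langle u,u\rangle,$$

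and write $u\asymp_\rho v$ when $\rho^{-1}v\preceq u\preceq\rho v$.

The following facts are standard in finite dimension [15]. They hold here because finitely many elements always lie in a finite-dimensional subalgebra.

Inversion reverses the order on the open cone. For $v\succeq0$ and $u\succ0$,

$$\|v\|\le\operatorname{tr}v,\qquad v\preceq\langle u^{-1},v\rangle\,u.\tag{2}$$

For $p\succ0$ we call $(u,s)\mapsto(Q_pu,Q_{p^{-1}}s)$ a *scaling*. It preserves the cones, the blockwise products $\langle u_i,s_i\rangle$, and the eigenvalues of $Q_{u^{1/2}}s$. Also $Q_pQ_{p'}Q_p=Q_{Q_pp'}$.

A unit vector $\xi\in\mathcal H$ gives the Jordan frame $f_1(\xi)=\frac12(1,\xi)$, $f_2(\xi)=\frac12(1,-\xi)$. Each element splits orthogonally as $v=v_1f_1+v_2f_2+v_\perp$, and

$$\det v=v_1v_2-\tfrac12\|v_\perp\|^2,\qquad (v^{-1})_\perp=-v_\perp/\det v.\tag{3}$$

If $p=p_1f_1+p_2f_2$, then $Q_p$ multiplies the three components by $p_1^2$, $p_2^2$ and $p_1p_2$. The *axis* of $u$ is $\bar u/|\bar u|_{\mathcal H}$, or any unit vector if $\bar u=0$.

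## 3 Formulation

Stack the variables of (1) as $u=(u_1,\dots,u_r)$. Let $\mathcal F$ be the closed affine set defined by the linear constraints, and let $\mathcal L$ be its direction space. With $\tilde c=\frac12(c,d^{(1)},\dots,d^{(K)})$, put

$$\mathcal M=\mathcal F\times(\tilde c+\mathcal L^\perp),\qquad \mathcal M_0=\mathcal L\times\mathcal L^\perp .$$

Any two pairs $z=(u,s)$ and $z'=(u',s')$ in $\mathcal M$ satisfy

$$\langle u-u',s-s'\rangle=0.\tag{4}$$

For $u\succ0$ define the proximity $\delta(z,\mu)=\|Q_{u^{1/2}}s/\mu-\mathbf e\|$. If $\delta\le1/4$, then

$$\tfrac34\mu u^{-1}\preceq s\preceq\tfrac54\mu u^{-1},\qquad \tfrac34\mu s^{-1}\preceq u\preceq\tfrac54\mu s^{-1}.\tag{5}$$

**Assumption 1** *A pair $z^0\in\mathcal M$ with $u^0\succ0$ and $\delta(z^0,\mu^0)\le1/4$ is given.*

The starting point of [1] provides such a pair. Complete $x^0$ by its second-stage barrier minimizers. Block elimination shows that the decrement used in [1] equals the Newton decrement of the whole barrier problem, which is $\min_s\delta((u^0,s),\mu^0)$.

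Our goal is a pair with $\delta(z,\epsilon)\le1/4$. By (5), it is strictly feasible and has duality gap at most $3r\epsilon$.

A *Newton system* asks, for given $p\succ0$ and $v$, for the pair $(u,s)\in\mathcal M$ with

$$Q_pu+s=v.\tag{6}$$

Its unique solution is found by minimizing a coercive block-diagonal quadratic over $\mathcal F$. Eliminating the $y^{(k)}$ reduces this to $K$ independent linear problems and one first-stage system, as in [1].

An *iteration* consists of $O(1)$ systems (6), each with one right-hand side, and $O(1)$ algebraic and scalar operations per block. Scalar operations include real powers. Unlike [1], we solve no nonlinear second-stage problems.

The central path $z(\mu)\in\mathcal M$ is defined by $u(\mu)\succ0$ and $s(\mu)=\mu u(\mu)^{-1}$. It exists because $\langle s^0,u\rangle-\mu\sum_i\ln\det u_i$ is coercive, lower semicontinuous and strictly convex on $\mathcal F$. By (4) and (2),

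$$z\in\mathcal M,\quad z\succeq0,\quad\langle u,s\rangle\le2r\mu\quad\Longrightarrow\quad z\preceq4r\,z(\mu).\tag{7}$$

Applying this to $z(\mu')$ and inverting gives

$$\frac{\mu'}{4r\mu}\,z(\mu)\preceq z(\mu')\preceq4r\,z(\mu)\qquad(\mu'\le\mu).\tag{8}$$

Define the $2r$ *relative traces*

$$\pi_i(\mu,\mu')=\frac{\langle s_i(\mu),u_i(\mu')\rangle}{\mu},\qquad \pi_{r+i}(\mu,\mu')=\frac{\langle u_i(\mu),s_i(\mu')\rangle}{\mu}.$$

They are invariant under scalings. By (8) they lie in $[\mu'/(2r\mu),\,8r]$.

**Definition 1** *Let $\kappa\ge8r$. A closed interval $I$ is a $\kappa$-power interval if there are exponents $\alpha_1,\dots,\alpha_{2r}$ such that $\pi_j(\mu,\mu')$ is within a factor $\kappa$ of $(\mu'/\mu)^{\alpha_j}$ for all $j$ and all $\mu'\le\mu$ in $I$. We write $\mathfrak p$ for the least number of such intervals that cover $[\epsilon,\mu^0]$.*

Every interval $[\mu/4,\mu]$ qualifies, so $\mathfrak p\le\lceil L/2\rceil$.

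Finally, a block is *scalar* if the constraints restrict it to $\mathbb R\mathbf e$, and $r_c$ is the number of other blocks. With linear recourse, $r_c\le r_1$.

## 4 Newton steps

In this section the algebra is a product of spin factors and possibly one copy of $\mathbb R$. Its rank is $n=\operatorname{tr}\mathbf e$.

An affine set $\mathcal N$ of pairs is a *monotone system* if it has two properties:

- $\langle u-u',s-s'\rangle\ge0$ for all pairs in $\mathcal N$;
- every equation $Q_pu+s=v$ with $p\succ0$ has a solution in $\mathcal N$ that can be found in one iteration.

That solution is unique by the first property. Scalings preserve monotone systems, and $\mathcal M$ is one.

**Lemma 1** *Let $z\in\mathcal N$, $u\succ0$ and $\delta(z,\tau)\le1/2$. The solution $z^+\in\mathcal N$ of $\tau Q_{u^{-1}}u^++s^+=2\tau u^{-1}$ satisfies $u^+\succ0$ and $\delta(z^+,\tau)\le\delta(z,\tau)^2$. Proximity $1/4$ can therefore be carried from $\tau$ to any $\tau'<\tau$ in $O(1+\sqrt n\log(\tau/\tau'))$ iterations.*

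*Proof* Normalize so that $u=\mathbf e$ and $\tau=1$. Then $z^+=(\mathbf e+v,\mathbf e-v)$ for some $v$. The increments $v$ and $s^+-s$ have nonnegative inner product and sum $\mathbf e-s$, so $\|v\|\le\delta$. The new proximity is $\|v^2\|\le\delta^2$.

Dividing $\tau$ by $1+1/(5\sqrt n)$ raises a proximity of at most $1/4$ to at most $1/2$. This gives the last claim. ∎

**Lemma 2** *There is a procedure $\mathrm{CENTER}(\mathcal N,\tau,p)$, for monotone systems in products of spin factors, with parameters $\rho\ge2$ and $\delta_0\le1/4$. It takes*

$$O\big(\sqrt n\log(n\rho)+\log\log(1/\delta_0)\big)$$

*iterations, and either fails or returns $z\in\mathcal N$ with $u\succ0$ and $\delta(z,\tau)\le\delta_0$. It does not fail if $\mathcal N$ contains a pair $(u^c,\tau(u^c)^{-1})$ with $u^c\asymp_\rho p$.*

*Proof* Normalize so that $p=\mathbf e$ and $\tau=1$, and put $M=120n^2\rho$. Consider the pairs $((U,t),(S,\vartheta))$ with $t\in\mathbb R$ and

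$$U=u+t\mathbf e,\quad S=s+t\mathbf e,\quad\vartheta=(n+1)M-\operatorname{tr}(u+s)-nt,\quad(u,s)\in\mathcal N .$$

Differences satisfy $\langle\Delta U,\Delta S\rangle+\Delta t\,\Delta\vartheta=\langle\Delta u,\Delta s\rangle\ge0$. To solve an equation of type (6) in this set, solve its $(U,S)$ part as an affine function of $t$. The remaining scalar equation has nonzero slope, since monotonicity excludes two solutions. So these pairs form a monotone system of rank $n+1$.

The procedure has three stages.

1. Compute $(u',-u')\in\mathcal N$, and fail if $\|u'\|>M/2$. Otherwise $t=M$ gives $\vartheta=M$, and proximity at most $\|u'\|^2/M^2\le1/4$ at level $M^2$.
2. Descend to level $1$ by Lemma 1. Fail unless $z=(U-t\mathbf e,S-t\mathbf e)$ has $u\succ0$ and $\delta(z,1)\le1/2$.
3. Take Newton steps in $\mathcal N$ until $\delta\le\delta_0$.

Suppose that $u^c$ exists, and put $s^c=(u^c)^{-1}$. Monotonicity gives $\|u'-u^c\|\le\|u^c+s^c\|$, so $\|u'\|\le3\rho\sqrt n\le M/2$.

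At level $1$, compare with the pair given by $(u^c,s^c)$ and $t=0$, whose last coordinate is $\vartheta^c\ge nM$. We get

$$\langle U,s^c\rangle+\langle u^c,S\rangle+t\vartheta^c\le\tfrac54(n+1)+n\le3n .$$

Thus $t\le3/M$ and $U,S\preceq3n\rho\,\mathbf e$. By (5), $U,S\succeq\mathbf e/(4n\rho)$. Subtracting $t\mathbf e$ therefore multiplies each eigenvalue of $Q_{U^{1/2}}S$ by a number in $[(1-\varepsilon)^2,1]$, where $\varepsilon=12n\rho/M$. Hence $\delta(z,1)\le\frac14+\frac52\varepsilon\sqrt n\le\frac12$. ∎

## 5 Shifted central paths

Fix a target $\bar\mu$ and write $z^*=z(\bar\mu)$. Its traces $t_i^*=\operatorname{tr}u_i^*$ and $t_{r+i}^*=\operatorname{tr}s_i^*$ are unknown. We are given positive guesses $t_1,\dots,t_{2r}$ and a tolerance $\chi\ge1$. Put

$$\Gamma=\max\{1,\max_jt_j^*/t_j\},\qquad R=26r\chi,\qquad\omega_i=\sqrt{t_it_{r+i}} .$$

Multiply $u_i$ by $\sqrt{t_{r+i}/t_i}$ and divide $s_i$ by the same number, so that both guesses for block $i$ become $\omega_i$.

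Since $t_i^*t_{r+i}^*\ge4\bar\mu$, the inequality $\omega_i^2<\bar\mu$ forces $\Gamma>1$. In this section we assume $\omega_i^2\ge\bar\mu$ for all $i$, and put

$$\tau_0=\max_i\omega_i^2,\qquad\delta_0=\bar\mu/(4\tau_0).$$

We write $a\lesssim b$ for $a\le R^{O(1)}b$, and $u\approx v$ for $u\asymp_{R^{O(1)}}v$. The exponents are absolute constants.

At a level $\tau\in[\bar\mu,\tau_0]$, block $i$ is *active* if $\omega_i^2\ge\tau$ and *inactive* otherwise. On active blocks define

$$u_i^\tau=u_i+\frac{\tau}{\omega_i}\mathbf e,\qquad s_i^\tau=s_i+\frac{\tau}{\omega_i}\mathbf e,\qquad p_i(\tau,\xi)=\omega_if_1(\xi)+\frac{\tau}{\omega_i}f_2(\xi).$$

Let $\mathcal N_\tau$ consist of the active parts $z^\tau$ of those $z\in\mathcal M$ that satisfy $u_i+s_i=0$ on every inactive block. By (4), differences of such pairs obey

$$\sum_{\rm act}\langle\Delta u_i,\Delta s_i\rangle=\sum_{\rm inact}\|\Delta u_i\|^2 .$$

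The inactive equations have the form (6). So $\mathcal N_\tau$ is a monotone system, and $z^\tau$ determines $z$.

We call such a $z$ a *$\tau$-point* if $u^\tau\succ0$ and $\delta(z^\tau,\tau)\le\delta_0$. It is *exact* if this proximity is zero. An exact $\tau$-point exists: its defining equations are the optimality conditions, on $\mathcal F$, of the coercive convex function

$$\langle s^0,u\rangle+\sum_{\rm act}\Big(\frac{\tau}{\omega_i}\operatorname{tr}u_i-\tau\ln\det u_i^\tau\Big)+\frac12\sum_{\rm inact}\|u_i\|^2 .$$

For a $\tau$-point $z$ and any $z'\in\mathcal M$, expanding (4) gives

$$
\begin{aligned}
&\sum_{\rm act}\big(\langle u_i^\tau,s_i'^\tau\rangle+\langle u_i'^\tau,s_i^\tau\rangle\big)+\sum_{\rm inact}\|u_i\|^2\\
&\qquad=\sum_{\rm act}\big(\langle u_i^\tau,s_i^\tau\rangle+\langle u_i'^\tau,s_i'^\tau\rangle\big)+\sum_{\rm inact}\big(\langle u_i,u_i'-s_i'\rangle+\langle u_i',s_i'\rangle\big).
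\end{aligned}\tag{9}
$$

Define

$$\Sigma(z)=\sum_{\rm act}\frac{\operatorname{tr}(u_i^\tau+s_i^\tau)}{\omega_i}+\sum_{\rm inact}\frac{\|u_i\|^2}{\tau}.$$

**Lemma 3** *Let $z$ be a $\tau$-point.*

*(a) If $\Gamma=1$, then $\Sigma(z)\le25r$.*

*(b) If $\Sigma(z)\le25r$, then $z_i^*\preceq26r\Gamma\,z_i^\tau$ on every active block.*

*Proof* Take $z'=z^*$ in (9). An active block contributes at most $\frac52\tau+(4+2\Gamma)\tau\le9\Gamma\tau$ to the right side. An inactive block contributes at most $2\Gamma\sqrt\tau\|u_i\|+2\tau$. Therefore

$$\Sigma+\frac1\tau\sum_{\rm act}\big(\langle u_i^\tau,s_i^*\rangle+\langle u_i^*,s_i^\tau\rangle\big)\le\Gamma\big(9r+2\sqrt{r\Sigma}\big).$$

If $\Gamma=1$, this gives $\Sigma\le(1+\sqrt{10})^2r<25r$. If $\Sigma\le25r$, the right side is at most $19r\Gamma$, and (b) follows from (5) and (2). ∎

A $\tau$-point is *admissible* if $\Sigma\le25r$ and $\operatorname{tr}u_i^\tau,\ \operatorname{tr}s_i^\tau\ge\omega_i/R$ on all active blocks. The larger eigenvalues of $u_i^\tau$ and $s_i^\tau$ then lie in $[\omega_i/(2R),R\omega_i]$, and (5) controls the smaller ones. If $\xi_i$ is the axis of $u_i$, it follows that

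$$u_i^\tau\asymp_{3R}p_i(\tau,\xi_i),\qquad s_i^\tau\asymp_{4R}\tau\,p_i(\tau,\xi_i)^{-1}.\tag{10}$$

**Lemma 4** *Suppose that $\Gamma=1$.*

*(a) The exact $\tau_0$-point has $u^{\tau_0}\approx\sqrt{\tau_0}\,\mathbf e$.*

*(b) Let $z$ be an admissible $\tau$-point with axes $\xi_i$, and let $\max\{\bar\mu,\tau/2\}\le\tau'\le\tau$. The exact $\tau'$-point $\hat z$ has $\hat u_i^{\tau'}\approx p_i(\tau',\xi_i)$ on its active blocks.*

*(c) An admissible $\bar\mu$-point has $u^{\bar\mu}\approx u^*$.*

*Proof* Consider the exact point at any level $\tau$, and a block with $\tau\le\omega_i^2\le2\tau$. Lemma 3(a) gives $u_i^\tau,s_i^\tau\preceq25r\omega_i\mathbf e$. Since $u_i^\tau=\tau(s_i^\tau)^{-1}$, we obtain $u_i^\tau\approx\omega_i\mathbf e\approx p_i(\tau,\xi)$ for every $\xi$. This proves (a), and it proves (b) on the newly active blocks.

Let $I$ be the set of blocks already active at $\tau$. Put $\lambda=\tau'/\tau$ and $z'=\lambda z+(1-\lambda)z^*$. On $I$ we have $z'^{\tau'}=\lambda z^\tau+(1-\lambda)z^*$. By Lemma 3(b), this lies between $z^\tau/2$ and $26rz^\tau$. Outside $I$, all blocks of $z'$ and $\hat z$ have norm $O(r\sqrt\tau)$. Applying (4) to $\hat z$ and $z'$ gives

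$$\sum_{i\in I}\big(\langle\hat u_i^{\tau'},s_i^\tau\rangle+\langle u_i^\tau,\hat s_i^{\tau'}\rangle\big)\lesssim\tau .$$

By (5) and (2), $\hat u_i^{\tau'}\approx u_i^\tau$ on $I$. Now (10) proves (b).

At level $\bar\mu$ all blocks are active, so $z^*\preceq26rz^{\bar\mu}$. Inverting the dual inequality proves (c). ∎

The next three lemmas need no assumption on $\Gamma$. Fix an admissible $\tau_\circ$-point $z^\circ$, with axes $\xi_i^\circ$, and consider levels $\tau\ge\tau_\circ$.

**Lemma 5** *Every $\tau$-point has $u_i^\tau\approx p_i(\tau,\xi_i^\circ)$ on active blocks, and $\|u_i\|\lesssim\sqrt\tau$ on inactive blocks.*

*Proof* On a block active at $\tau$, add $(\tau-\tau_\circ)\mathbf e/\omega_i$ to both relations (10) for $z^\circ$. Since $\tau/\omega_i\le\omega_i$, this gives

$$u_i^{\circ\tau}\approx p_i(\tau,\xi_i^\circ),\qquad s_i^{\circ\tau}\approx\tau\,p_i(\tau,\xi_i^\circ)^{-1}.\tag{11}$$

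On a block inactive at $\tau$, the bound $\Sigma(z^\circ)\le25r$ gives

$$\|u_i^\circ\|,\ \|s_i^\circ\|\le27r\max\{\omega_i,\sqrt{\tau_\circ}\}\le27r\sqrt\tau .\tag{12}$$

Use (9) with $z'=z^\circ$, and bound $\langle u_i,u_i^\circ-s_i^\circ\rangle$ by $\frac12\|u_i\|^2+\frac12\|u_i^\circ-s_i^\circ\|^2$. The terms on the left of (9) are nonnegative, so each is $\lesssim\tau$. The claim follows from (11), (5) and (2). ∎

Split each block in the frame of $\xi_i^\circ$, and define the quadratic forms

$$
\begin{aligned}
A_\tau(z)&=\sum_{\rm act}\frac{u_{i1}^2+s_{i2}^2}{\omega_i^2},\qquad
B_\tau(z)=\sum_{\rm act}\frac{\omega_i^2(u_{i2}^2+s_{i1}^2)}{\tau^2}+|z|_\tau^2,\\
|z|_\tau^2&=\frac1\tau\sum_{\rm act}\big(\|u_{i\perp}\|^2+\|s_{i\perp}\|^2\big)+\frac1\tau\sum_{\rm inact}\big(\|u_i\|^2+\|s_i\|^2\big).
\end{aligned}
$$

Let $P_i=p_i(\tau,\xi_i^\circ)$ on active blocks and $P_i=\sqrt\tau\,\mathbf e$ on the others. Then

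$$A_\tau(z)+B_\tau(z)=\|Q_{P^{-1/2}}u\|^2+\|Q_{P^{1/2}}s/\tau\|^2 .$$

Let $N_\tau(\theta)$ be the largest dimension of a subspace of $\mathcal M_0$ on which $\theta A_\tau-B_\tau$ is positive definite. It is at most twice the number of active blocks, whatever the Hilbert spaces are.

For $g\ge1$, call $\tau$ *$g$-regular* if

(i) none of $\tau_\circ,\omega_1^2,\dots,\omega_r^2$ lies in $[4^{-g}\tau,4^g\tau]$, and

(ii) $N_\tau(4^g)=N_\tau(4^{-g})$.

At such a level, the current axes remain accurate far down the path.

**Lemma 6** *Let $\tau$ be $g$-regular, let $z$ be an admissible $\tau$-point with axes $\xi_i$, and put $\tau'=2^{-g}\tau$. The exact $\tau'$-point $\hat z$ has $\hat u_i^{\tau'}\approx p_i(\tau',\xi_i)$ on its active blocks.*

*Proof* Put $\Delta=z-z^\circ\in\mathcal M_0$. By Lemma 5, (5), (11) and (12), we have $(A_\tau+B_\tau)(\Delta)\lesssim1$.

Give $\mathcal M_0$ the inner product of $A_\tau+B_\tau$. Then $A_\tau$ is represented by a self-adjoint operator of finite rank with spectrum in $[0,1]$. The number $N_\tau(\theta)$ counts its eigenvalues above $1/(1+\theta)$. By (ii), it has no eigenvalue strictly between $4^{-g}$ and $1-4^{-g}$. Spectral projection gives $\Delta=\Delta'+\Delta''$ in $\mathcal M_0$ with

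$$A_\tau(\Delta')\lesssim4^{-g},\qquad B_\tau(\Delta')\lesssim1,\qquad B_\tau(\Delta'')\lesssim4^{-g}.$$

Consider the quadratic form

$$E(z)=\frac1\tau\Big(\sum_{\rm act}\langle u_{i\perp},s_{i\perp}\rangle+\sum_{\rm inact}\langle u_i,s_i\rangle\Big).$$

On $\mathcal M_0$, orthogonality gives $E=-\tau^{-1}\sum_{\rm act}(u_{i1}s_{i1}+u_{i2}s_{i2})$. Thus

$$|E(\Delta')|\le\sqrt{A_\tau(\Delta')B_\tau(\Delta')}\lesssim2^{-g}.$$

On active blocks $u_{i\perp}^\circ=0$, and (10) gives $\|s_{i\perp}^\circ\|\lesssim\sqrt{\tau_\circ}$. Together with (12) and (i), this shows $|z^\circ|_\tau\lesssim2^{-g}$. Since $z-\Delta'=z^\circ+\Delta''$, we have

$$|E(z)-E(\Delta')|\le|z-\Delta'|_\tau\,\big(|z|_\tau+|\Delta'|_\tau\big)\lesssim2^{-g}.$$

Hence $|E(z)|\lesssim2^{-g}$.

Now let $X_i=Q_{P_i^{-1/2}}u_i^\tau$, so that $X_i\approx\mathbf e$. The element $Q_{P_i^{1/2}}s_i^\tau/\tau$ differs from $X_i^{-1}$ by $\lesssim\delta_0$ in norm, and $\delta_0\le\tau_\circ/\tau<4^{-g}$. By (3), up to an error $\lesssim4^{-g}$,

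$$-E(z)=\frac1\tau\sum_{\rm act}\frac{\|u_{i\perp}\|^2}{\det X_i}+\frac1\tau\sum_{\rm inact}\|u_i\|^2 .$$

All terms on the right are nonnegative. We conclude that

$$\|u_{i\perp}\|^2\lesssim2^{-g}\tau=\tau'\quad\text{on every active block.}\tag{13}$$

It remains to turn (13) into a bound on the angle between the axes. Fix an active block. Let $\phi=\frac12(1-\langle\xi_i,\xi_i^\circ\rangle_{\mathcal H})$, and let $\lambda_1\ge\lambda_2$ be the eigenvalues of $u_i^\tau$. Then

$$\|u_{i\perp}\|^2=2(\lambda_1-\lambda_2)^2\phi(1-\phi),\qquad \lambda_1\phi\le\langle u_i^\tau,f_2(\xi_i^\circ)\rangle\lesssim\tau/\omega_i .$$

With (10), both $\phi$ and $\lambda_2/\lambda_1$ are $\lesssim\tau/\omega_i^2$. So there is an absolute constant $c_0$ such that both are at most $1/2$ whenever $\omega_i^2/\tau\ge R^{c_0}$.

In that case $\|u_{i\perp}\|^2\ge\lambda_1^2\phi/4$, and (13) yields $\phi\,\omega_i^2/\tau'\lesssim1$. Otherwise (i) gives $2^g\le\omega_i^2/\tau<R^{c_0}$, so $\omega_i^2/\tau'\le R^{2c_0}$ and the same bound holds. Therefore

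$$\langle p_i(\tau',\xi_i),\,p_i(\tau',\xi_i^\circ)^{-1}\rangle\le2+\phi\,\omega_i^2/\tau'\lesssim1,$$

and likewise with the axes exchanged. By (2), $p_i(\tau',\xi_i)\approx p_i(\tau',\xi_i^\circ)$.

By (i), $\tau'\ge\tau_\circ$ and the active sets at $\tau$ and $\tau'$ agree. Lemma 5 at level $\tau'$ completes the proof. ∎

**Lemma 7** *Let $m$ be the number of blocks with $\omega_i^2>R\bar\mu$. Let $\tau_1>\dots>\tau_J>R\bar\mu$ be levels that violate (ii), with $\tau_{j+1}\le16^{-g}\tau_j$. Then $J\le4m$.*

*Proof* Suppose that $k_j$ blocks become active between $\tau_j$ and $\tau_{j+1}$. Impose $u_{i1}=s_{i2}=0$ on those blocks. On this subspace, of codimension at most $2k_j$, the definitions give $A_{\tau_{j+1}}=A_{\tau_j}$ and $B_{\tau_{j+1}}\ge16^gB_{\tau_j}$. Hence

$$N_{\tau_{j+1}}(4^g)\le N_{\tau_j}(4^{-g})+2k_j\le N_{\tau_j}(4^g)-1+2k_j .$$

Sum over $j$, using $N_{\tau_1}(4^g)\le2m$, $N_{\tau_J}(4^g)\ge1$ and $\sum_jk_j\le m$. ∎

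## 6 Algorithms

Fix an absolute constant $C$ that bounds the exponents in the conclusions of Lemmas 4 and 6. Every call to CENTER uses $\rho=R^C$ and the accuracy $\delta_0$ of Section 5.

In Algorithm 6.1, to *test* a $\tau$-point means the following. If $\Sigma>25r$, stop and return the index $0$. Otherwise, if an active block has $\operatorname{tr}u_i^\tau<\omega_i/R$ or $\operatorname{tr}s_i^\tau<\omega_i/R$, stop and return $i$ or $r+i$, respectively. A point that passes the test is admissible.

**Algorithm 6.1** $\mathrm{JUMP}(\bar\mu,t,\chi)$

1. Rescale as in Section 5. If some $\omega_i^2<\bar\mu$, return $0$.
2. Call $\mathrm{CENTER}(\mathcal N_{\tau_0},\tau_0,\sqrt{\tau_0}\,\mathbf e)$. If it fails, return $0$. Test the result, and set $\tau=\tau_0$, $g=1$.
3. While $\tau>\bar\mu$, put $\tau'=\max\{2^{-g}\tau,\bar\mu\}$ and call $\mathrm{CENTER}(\mathcal N_{\tau'},\tau',(p_i(\tau',\xi_i))_i)$, where the $\xi_i$ are the current axes.
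   - On success, test the result and make it the current point. Set $\tau=\tau'$ and double $g$.
   - On failure, return $0$ if $g=1$, and halve $g$ otherwise.
4. Call $\mathrm{CENTER}(\mathcal M,\bar\mu,u^{\bar\mu})$. Return its result, or $0$ if it fails.

Let $z$ be a pair with $\delta(z,\mu)\le1/4$. To *normalize at $z$* is to apply the scaling with $p=u^{-1/2}$ and then divide the dual variables by $\mu$. A target $\mu'$ becomes $\bar\mu=\mu'/\mu$. By Lemma 8 in Appendix A, its traces are then within a factor $2$ of the $\pi_j(\mu,\mu')$. Returned pairs are mapped back to the original coordinates.

The next algorithm guesses these traces by extrapolating from its previous advance. Given $\kappa\ge8r$, put

$$\Lambda=\log_2(\kappa+L),\qquad g_0=(r_c+1)\Lambda^2,\qquad\chi=(32\kappa^3)^2 .$$

**Algorithm 6.2** A barrier method with jumps

Start with $z=z^0$, $\mu=\mu^0$ and $g=g_0$. While $\mu>\epsilon$, make the following pass.

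1. Put $\mu'=\max\{2^{-g}\mu,\epsilon\}$ and $h=\log_2(\mu/\mu')$.
2. If $g=g_0$, move to $\mu'$ by the short steps of Lemma 1.
3. If $g>g_0$, let $z^-$ be the preceding iterate, at level $\mu^-=2^{g^-}\mu$. Put
$$\hat\pi_i=\langle(u_i^-)^{-1},u_i\rangle,\qquad\hat\pi_{r+i}=2^{-g^-}\langle u_i^-,u_i^{-1}\rangle,\qquad t_j=\sqrt\chi\;\hat\pi_j^{\,h/g^-}.$$
Normalize at $z$ and call $\mathrm{JUMP}(2^{-h},t,\chi)$.
4. If a pair at level $\mu'$ was obtained, advance to it and double $g$. Otherwise halve $g$.

## 7 Complexity

**Theorem 1** *Under Assumption 1, Algorithm 6.1 returns one of the following:*

- *a pair $z\in\mathcal M$ with $u\succ0$ and $\delta(z,\bar\mu)\le1/4$;*
- *the index $0$, in which case $\Gamma>1$;*
- *an index $j\ge1$, in which case $t_j^*/t_j<\Gamma/\chi$.*

*In particular, it returns a pair whenever $t_j/\chi\le t_j^*\le t_j$ for all $j$. For any guesses it takes*

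$$O\big((m+1)\sqrt r\,\log^2(R+\ell)\big)$$

*iterations, where $\ell=\max\{1,\log_2(\tau_0/\bar\mu)\}$ and $m$ is the number of blocks with $\omega_i^2>R\bar\mu$.*

*Proof* Suppose that $\Gamma=1$. Step 1 does not return $0$, and by Lemma 3(a) no test does. By Lemmas 4 and 2, CENTER succeeds in Step 2, in Step 3 when $g=1$, and in Step 4. So the answer $0$ implies $\Gamma>1$.

If an index $j\ge1$ is returned, Lemma 3(b) gives $t_j^*/t_j<26r\Gamma/R=\Gamma/\chi$.

We now count the failures in Step 3. Let $z^\circ$ be the last admissible point of the run. It is used only in the analysis. By Lemmas 6 and 2, a failure with step $g$ can occur only at a level that is not $g$-regular.

Between two failures with the same $g$ there is a success with step $g/2$. Their levels therefore differ by a factor of at least $2^{g/2}$. For each $g$, there are:

- at most $5+2(\log_2R)/g$ failures at levels $\tau\le4^gR\bar\mu$;
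- at most $9(m+1)$ failures at higher levels that violate (i);
- at most $32m$ failures at higher levels that violate (ii), by Lemma 7 applied to every eighth one.

The step $g$ is a power of two and is $O(\ell)$. In total there are $O((m+1)\log(2+\ell)+\log R)$ failures. Each success doubles $g$, so the successes outnumber the failures by at most $O(\log(2+\ell))$. By Lemma 2, each call costs $O(\sqrt r\log R+\log(2+\ell))$ iterations. The product of these bounds gives the result. ∎

The following theorem sharpens Theorems 3 and 4 of [1].

**Theorem 2** *Let Assumption 1 hold and let $\kappa\ge8r$. Algorithm 6.2 finds a strictly feasible pair with $\delta(z,\epsilon)\le1/4$ in*

$$O\Big(\sqrt{r_1+Kr_2}\;\min\big\{L,\ \mathfrak p\,(r_c+1)\log^3(\kappa+L)\big\}\Big)$$

*iterations. The implied constant is absolute. The algorithm does not need to know $\mathfrak p$, the power intervals or their exponents.*

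*Proof* We first bound the cost of a pass. In Step 3 we have $h\le g\le2g^-$. By Lemma 8, $\hat\pi_j$ is within a factor $4$ of $\pi_j(\mu^-,\mu)$, so $\hat\pi_j\le32r$. Hence $\log(R+\ell)=O(\Lambda)$.

On a scalar block, $\hat\pi_i\hat\pi_{r+i}=4\cdot2^{-g^-}$. Thus $\omega_i^2\le16\chi2^{-h}\le R\bar\mu$ there, and so $m\le r_c$. By Theorem 1 and Lemma 1, every pass costs $O(\sqrt r\,g_0)$ iterations.

If $L\le g_0$, there is one pass, and it costs $O(\sqrt r\,L)$. Otherwise there are $O(L/g_0)$ advances. There are no more halvings than advances, so the total is again $O(\sqrt r\,L)$.

For the second bound, split $[\epsilon,\mu^0]$ into power intervals by at most $\mathfrak p-1$ breakpoints. Suppose that $(\mu',\mu^-)$ contains no breakpoint. Then $\hat\pi_j^{\,h/g^-}$ is within a factor $16\kappa^2$ of $2^{-h\alpha_j}$, and $t_j^*$ is within a factor $2\kappa$ of the same number. Hence $t_j/\chi\le t_j^*\le t_j$, and the jump succeeds.

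Every failed jump can therefore be charged to a breakpoint, in one of two ways.

- The breakpoint lies in $[\mu,\mu^-)$. This happens for only one iterate, and each iterate has $O(\Lambda)$ failures.
- The breakpoint lies in $(\mu',\mu)$. Failures with the same $g$ occur at levels a factor of at least $2^{g/2}$ apart. So this happens at most twice for each of the $O(\Lambda)$ values of $g$.

There are thus $O(\mathfrak p\Lambda)$ failures. The advances outnumber them by at most $O(\Lambda)$. Multiplying by $O(\sqrt r\,g_0)$ proves the theorem. ∎

For $0<\eta\le1$, define the wide neighborhood

$$\mathcal W_\eta=\{z\in\mathcal M:\ z\succ0,\ s\succeq\eta\,\mu(z)\,u^{-1}\},\qquad\mu(z)=\langle u,s\rangle/(2r).$$

We say that (1) is *strictly complementary with margin $\eta$* if, after normalizing at $z(\mu^0)$, some pair $z^\dagger\in\mathcal M$ satisfies

$$z^\dagger\succeq0,\qquad\langle u^\dagger,s^\dagger\rangle=0,\qquad u^\dagger+s^\dagger\succeq\eta\,\mathbf e .$$

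**Corollary 1** *Under Assumption 1, run Algorithm 6.2 with $\kappa=(4r/\eta)^{15}$.*

*(a) If a polygonal curve with $T$ segments in $\mathcal W_\eta$ leads from level $\mu^0$ to level $\epsilon$, the algorithm takes $O(T(r_c+1)\sqrt r\log^3(r/\eta+L))$ iterations.*

*(b) If (1) is strictly complementary with margin $\eta$, it takes $O((r_c+1)\sqrt r\log^3(r/\eta+L))$ iterations.*

*Proof* Lemma 9 gives $\mathfrak p\le T$ in case (a) and $\mathfrak p=1$ in case (b). ∎

Algorithm 6.2 ignores the index returned by a failed jump. Using that index removes all dependence on the shape of the path.

**Theorem 3** *Under Assumption 1, a strictly feasible pair with $\delta(z,\epsilon)\le1/4$ can be found deterministically in*

$$O\big(r^{7/2}\log^3(r+L)\big)$$

*iterations, together with $(r+L)^{O(r)}$ integer operations. The latter involve only $r$, $L$ and the indices returned by JUMP.*

*Proof* Normalize at $z^0$, so that $\bar\mu=2^{-L}$ and $t_j^*\in[2^{-L}/(4r),16r]$. Put $\theta_0^*=0$ and $\theta_j^*=\lceil\log_2t_j^*\rceil$. Then $\theta^*$ lies in a known box of $(L+O(\log r))^{2r}$ integer vectors with zeroth coordinate $0$. We maintain a subset $\mathcal C$ of this box that contains $\theta^*$.

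Choose $\alpha\in\mathbb Z^{2r+1}$ with $\alpha_0=0$ that minimizes

$$\Phi(\alpha)=\sum_{\theta\in\mathcal C}\Big(\max_{0\le j\le2r}(\theta_j-\alpha_j)-\frac1{2r+1}\sum_{j=0}^{2r}(\theta_j-\alpha_j)\Big).$$

This function is unchanged when a constant is added to all coordinates, and it is coercive when $\alpha_0$ is fixed. So a minimizer exists, and it is minimal over all of $\mathbb Z^{2r+1}$.

Let $\mathcal C_j$ be the set of $\theta\in\mathcal C$ for which $j$ attains the maximum. By integrality, lowering $\alpha_j$ by one changes $\Phi$ by $|\mathcal C_j|-|\mathcal C|/(2r+1)$. Hence

$$|\mathcal C_j|\ge|\mathcal C|/(2r+1)\qquad(j=0,\dots,2r).$$

A member of $\mathcal C_0$ has $\theta_j\le\alpha_j$, and a member of $\mathcal C_j$ has $\theta_j\ge\alpha_j$. So $\alpha$ lies in the box and can be found by enumeration.

Call JUMP with $t_j=2^{\alpha_j}$ and $\chi=2$. Stop if it returns a pair. Otherwise there are two cases, by Theorem 1.

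- It returns $0$. Then $\log_2t_k^*>\alpha_k$ for some $k$, so $\theta^*\notin\mathcal C_0$.
- It returns $j\ge1$. Then $\log_2t_j^*-\alpha_j<\log_2\Gamma-1$, and taking ceilings gives $\theta^*\notin\mathcal C_j$.

In either case, delete from $\mathcal C$ the set with the returned index.

Each deletion removes at least a fraction $1/(2r+1)$ of $\mathcal C$, and $\theta^*$ is never removed. So there are $O(r^2\log(r+L))$ calls. Each costs $O(r^{3/2}\log^2(r+L))$ iterations by Theorem 1. ∎

## 8 Example

Power intervals can be far fewer than straight segments. Take $r_1=r_2=1$, orthonormal vectors $\xi,\xi'\in\mathcal H$, and scenario data $\zeta_k>0$. Consider

$$\min\ a\quad\text{s.t.}\quad x=f_1(\xi)+af_2(\xi)+\sigma(0,\xi')\succeq0,\qquad y^{(k)}=\zeta_k\sigma\,\mathbf e\succeq0 .$$

This is an instance of (1) with $r=K+1$ and $r_c=1$. Up to a constant, its barrier function is

$$a-\mu\ln(a-\sigma^2)-2K\mu\ln\sigma .$$

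The central path is therefore $\sigma=\sqrt{K\mu}$, $a=(K+1)\mu$.

With $p=f_1+\mu f_2$, the element $Q_{p^{-1/2}}x(\mu)$ has trace $K+2$ and determinant $1$. Hence $x(\mu)\asymp_{K+2}f_1+\mu f_2$. Each $y^{(k)}(\mu)$ is a fixed multiple of $\sqrt\mu\,\mathbf e$. By Lemma 9(a), $\mathfrak p=1$ for $\kappa=2(K+2)^2$. Algorithm 6.2 thus takes $O(\sqrt K\log^3(K+L))$ iterations, while the short-step method of [1] takes $\Theta(\sqrt K\,L)$.

The relative traces of the second-stage blocks equal $2\sqrt{\mu'/\mu}$. By Lemma 9(b), along a straight segment in $\mathcal W_\eta$ they must be within a factor $(4r/\eta)^{15}$ of $1$ or of $\mu'/\mu$. So one segment reduces $\mu$ by a factor of at most $(4r/\eta)^{O(1)}$. Every method that takes straight steps in $\mathcal W_\eta$ therefore needs $\Omega(L/\log(4r/\eta))$ of them.

## 9 Conclusions

From a nearly central start, and with exactly solved Newton systems, the factor $\ln(\mu^0/\epsilon)$ in the bounds of [1] is not intrinsic. A stretch on which the central path follows a power law can be crossed at a cost polylogarithmic in the number of digits gained. This gives a method that is never slower than the short-step bound by more than a constant factor. It also matches the straight line complexity up to the factor in Corollary 1.

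The worst-case bound of Theorem 3 counts iterations only, and its search is exponential in the number of cones. We do not know whether that search can be made polynomial. We have not studied rounding errors or inexact Newton systems.

## A Technical lemmas

**Lemma 8** *If $z\in\mathcal M$, $u\succ0$ and $\delta(z,\mu)\le1/4$, then $u\asymp_2u(\mu)$.*

*Proof* Normalize at $z$. Let $v$ be the primal center, with eigenvalues $\lambda_l$, and put $D=\sum_l(\lambda_l-1)^2/\lambda_l$. Then $\lambda_l\le D+2$, so $\|v-\mathbf e\|^2\le D(D+2)$. By (4),

$$D=-\langle v-\mathbf e,s-\mathbf e\rangle\le\tfrac14(D+1).$$

Hence $D\le1/3$, which forces $1/2\le\lambda_l\le2$. ∎

**Lemma 9**

*(a) Suppose that, after a fixed normalization, $u(\mu)\asymp_\rho\sum_{l=1}^{2r}\mu^{\beta_l}f_l$ for all $\mu\in I$, where the $f_l$ form a fixed Jordan frame. Then $I$ is a $\kappa$-power interval for every $\kappa\ge\max\{2\rho^2,8r\}$.*

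*(b) The range of $\mu(z)$ along a straight segment in $\mathcal W_\eta$ is a $(4r/\eta)^{15}$-power interval, with exponents in $\{0,1\}$.*

*(c) Under strict complementarity with margin $\eta$, the interval $[\epsilon,\mu^0]$ is a $(4r/\eta)^{15}$-power interval.*

*Proof* (a) Let block $i$ have exponents $\beta\le\beta'$, and put $q=\mu'/\mu$. Up to a factor $\rho^2$, $\pi_i$ equals $q^\beta+q^{\beta'}$, and $\pi_{r+i}$ equals $q^{1-\beta}+q^{1-\beta'}$. Take $\alpha_i=\beta$ and $\alpha_{r+i}=1-\beta'$.

(b) Put $\rho=4r/\eta$. By (7) and inversion, every $z\in\mathcal W_\eta$ satisfies $z\asymp_\rho z(\mu(z))$. Normalize so that the range is $[\mu_1,1]$ and $z(1)=(\mathbf e,\mathbf e)$. By (4), $\mu(z)$ is affine along the segment, so the point at level $\mu$ gives weight at most $\mu$ to the upper endpoint. With (8), this yields

$$\frac1{2\rho}\big(z(\mu_1)+\mu z(1)\big)\preceq z(\mu)\preceq\rho^2\big(z(\mu_1)+\mu z(1)\big).\tag{14}$$

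Write $u(\mu_1)=\sum_l\lambda_lf_l$, so that $s(\mu_1)=\sum_l(\mu_1/\lambda_l)f_l$ and $\lambda_l\le\rho$. Since $s(\mu)=\mu u(\mu)^{-1}$, the upper bounds in (14) imply

$$\mu\le\rho^4(\lambda_l+\mu)(\mu_1/\lambda_l+\mu).$$

At $\mu=\sqrt{\mu_1}$ this gives $\max\{\lambda_l,\mu_1/\lambda_l\}\ge1/(4\rho^4)$.

Set $\beta_l=0$ if $\lambda_l\ge1/(4\rho^4)$. Otherwise set $\beta_l=1$, in which case $\lambda_l\le4\rho^4\mu_1$. Then (14) gives $u(\mu)\asymp_{5\rho^6}\sum_l\mu^{\beta_l}f_l$. Apply (a), noting that $50\rho^{12}\le\rho^{15}$.

(c) Normalize at $z(\mu^0)$, and let $\rho=4r/\eta$ again. The complementary elements $u^\dagger$ and $s^\dagger$ share a Jordan frame $(f_l)$. On each $f_l$, exactly one of them has an eigenvalue of at least $\eta$. Set $\beta_l=0$ if it is $u^\dagger$, and $\beta_l=1$ otherwise.

By (7) and (8), $z(\mu)\succeq(z^\dagger+\mu z(1))/(8r)$ for $\mu\le1$. Therefore

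$$u(\mu)\succeq\frac1{2\rho}\sum_l\mu^{\beta_l}f_l,\qquad s(\mu)\succeq\frac1{2\rho}\sum_l\mu^{1-\beta_l}f_l .$$

Inverting the second inequality gives $u(\mu)\asymp_{2\rho}\sum_l\mu^{\beta_l}f_l$, and (a) applies. ∎
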